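# A Sharp Threshold for Global Convergence of EM in Linear Regression with Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with missing covariates is one of the three benchmark models of modern EM theory. Global convergence is known for the other two, which are two-component mixtures. For this one, the known guarantees are local and require the missing rate to be small relative to the signal strength. We determine exactly when EM converges globally. Let each standard Gaussian covariate be missing independently with probability $\rho$, and let the noise level $\sigma$ be known. Population EM converges to the true coefficient vector $\theta^*$ from every initialization, in every dimension, whenever $\|\theta^*\|\le 2\sigma\sqrt{1-\rho}$. At every larger signal strength, this fails in high dimension. Spurious local maxima appear within a constant factor of the threshold, and there can be one in every incorrect orthant. We also show that every spurious fixed point has a coefficient of the wrong sign. As a result, gradient EM started at zero succeeds at every signal strength and every missing rate. Both convergence results have finite-sample versions with sample size linear in the dimension and no sample splitting.

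**Keywords:** EM algorithm; missing covariates; global convergence; nonconvex likelihood; phase transition; optimal rate of convergence

## 1 Introduction

Incomplete records are routine in surveys, clinical studies and sensor data. The expectation-maximization (EM) algorithm (Dempster et al., 1977) is the standard way to fit a likelihood to them. Classical theory shows that its limit points are stationary (Wu, 1983), but does not say whether they are near the truth.

Balakrishnan et al. (2017) developed a statistical theory of EM around three models: a mixture of two Gaussians, a mixture of two regressions, and regression with missing covariates. Their guarantees require a start near the true parameter. Later work removed this requirement for both mixtures (Xu et al., 2016; Daskalakis et al., 2017; Kwon et al., 2019). To our knowledge, the third model has remained open. Even its local theory is restrictive. With signal-to-noise ratio $s=\|\theta^*\|/\sigma$, it needs a missing probability of order $s^{-4}$ or less when $s$ is large.

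In this paper, we settle the global convergence question for the third model. The answer has a phase transition at
$$s=2\sqrt{1-\rho}.$$
Up to this value, the truth is the only fixed point of population EM. Beyond it, other fixed points exist. Thus a stronger signal can make the optimization problem harder.

### 1.1 Our Contribution

*Likelihood landscape.* We prove the exact threshold for every $\rho\in(0,1)$. Attracting spurious fixed points appear within a constant factor of it, and that factor tends to one as $\rho\to0$ or $\rho\to1$. In particular, an arbitrarily small missing rate can trap EM at any fixed $s>2$. The main device is a reweighting of the missingness patterns by their fitted precision. Under this reweighting, the stationarity equations yield two scalar identities that are incompatible below the threshold.

*Algorithmic and statistical guarantees.* Without any restriction on $s$ or $\rho$, no spurious stationary point has signs compatible with $\theta^*$. Gradient EM and coordinatewise EM preserve compatible signs, so both converge from zero. For gradient EM, this holds with $\mathrm{poly}(s,1/(1-\rho))\cdot d$ observations. The final error is minimax optimal under mild conditions on $d$.

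### 1.2 Related Work

The closest result is that of Balakrishnan et al. (2017; Corollary 6 in the arXiv version). It shows that a gradient EM update contracts near $\theta^*$, under a joint restriction on the radius, the signal strength and the missing rate. They argue that a restriction on signal strength is unavoidable, and report simulations in which the radius of convergence eventually shrinks as the signal grows. Wang et al. (2015) and Yi and Caramanis (2015) extend the local theory to sparse coefficients. Wu et al. (2016) give a data-adaptive local analysis.

Moment-based estimators avoid this likelihood, and their error rates and lower bounds are well studied (Loh and Wainwright, 2012a,b; Wang et al., 2019; Risebrow and Berrett, 2026). We do not claim a new statistical rate. Our contribution concerns the behavior of EM.

Gaussian likelihoods with missing entries can be multimodal in small samples (Murray, 1977). For linear covariance models with complete data, Zwiernik et al. (2017) show that suitably initialized hill climbing succeeds in large samples. The spurious maxima found here persist with infinite data, as do those of Jin et al. (2016) for mixtures of three or more Gaussians.

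### 1.3 Organization

Section 2 describes the model, and Section 3 the algorithms. Section 4 states the results. Section 5 gives extensions, and Section 6 concludes. Proofs and technical lemmas are in the supplementary material.

## 2 Linear Regression with Missing Covariates

### 2.1 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms. For $M\subseteq[d]$, the vector $x_M$ agrees with $x$ on $M$ and is zero elsewhere, and $I_M$ is the corresponding projection. The all-ones vector is $\mathbf 1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Regression with Randomly Missing Data

Let
$$Y=\langle\theta^*,X\rangle+\sigma\epsilon,\qquad X\sim N(0,I_d),\quad \epsilon\sim N(0,1),$$
where $X$ and $\epsilon$ are independent and $\sigma>0$ is known.

**Assumption 2.1 (Missing completely at random).** The missing set $M$ is independent of $(X,\epsilon)$. It contains each coordinate independently with probability $\rho\in(0,1)$.

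Put $S=[d]\setminus M$, $q=1-\rho$ and $s=\|\theta^*\|/\sigma$. We observe $n$ independent copies of $(M,X_S,Y)$, and $\mathbb E_n$ denotes their average. For a candidate $\theta$, define
$$r=Y-\langle\theta,X_S\rangle,\qquad v=\sigma^2+\|\theta_M\|^2 .$$
Up to a constant, the negative log-likelihood and its population version are
$$F_n(\theta)=\tfrac12\mathbb E_n\big[\log v+r^2/v\big],\qquad F(\theta)=\mathbb E F_n(\theta).$$
A stationary point of $F$ other than $\theta^*$ is called *spurious*.

## 3 The EM Algorithm and Its Variants

Under parameter $\theta$, the conditional mean of $X$ given an observation is $\widehat X=X_S+\theta_M r/v$. The E-step computes
$$b_n(\theta)=\mathbb E_n[Y\widehat X],\qquad \Gamma_n(\theta)=\mathbb E_n\big[\widehat X\widehat X^\top+I_M-\theta_M\theta_M^\top/v\big].\tag{1}$$

> **Algorithm 1.** Given $\theta^{(0)}$, repeatedly compute (1) at the current $\theta$ and apply one fixed choice of M-step.
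>
> - **EM:** take any solution $\theta^+$ of $\Gamma_n\theta^+=b_n$.
> - **Gradient EM:** set $\theta^+=\theta+\eta(b_n-\Gamma_n\theta)$, where $\eta=1/\max\{1,\|\Gamma_n\|\}$.
> - **Coordinatewise EM:** for the next coordinate $j$ in cyclic order, add $(b_n-\Gamma_n\theta)_j/(\Gamma_n)_{jj}$ to $\theta_j$.

The last variant is a multicycle ECM algorithm (Meng and Rubin, 1993). None of the three needs to know $s$ or $\rho$. Their *population* versions replace $\mathbb E_n$ by $\mathbb E$, and we then drop the subscript $n$.

Direct calculation gives $b_n-\Gamma_n\theta=-\sigma^2\nabla F_n(\theta)$. Hence the fixed points are exactly the stationary points of the likelihood.

**Remark 1.** Some treatments of this model replace the missing-by-missing block of the conditional second moment by the identity matrix. That changes the iteration. All our results concern the exact E-step (1).

## 4 Theoretical Results

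We begin with the population algorithms.

**Theorem 4.1 (Threshold for global convergence).** *Let $\rho\in(0,1)$.*

*(i) If $s\le2\sqrt{1-\rho}$, then $\theta^*$ is the only stationary point of $F$, in every dimension. All three population algorithms converge to $\theta^*$ from every initialization.*

*(ii) If $s>2\sqrt{1-\rho}$, then for every sufficiently large $d$ there is a $\theta^*$ of norm $s\sigma$ for which all three have a spurious fixed point.*

A spurious fixed point might be a saddle, which a random start could avoid. Call it a *trap* if it is a strict local minimizer of $F$ and all three population algorithms converge to it from a neighborhood. Let $s_{\rm trap}(\rho)$ be the infimum of the values of $s$ at which a trap exists for some $d$ and $\theta^*$.

**Theorem 4.2 (Spurious local maxima of the likelihood).**

*(i) For all $\rho\in(0,1)$,*
$$2\sqrt{1-\rho}\le s_{\rm trap}(\rho)\le C\sqrt{1-\rho}.$$
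*Moreover, $s_{\rm trap}(\rho)/(2\sqrt{1-\rho})\to1$ both as $\rho\to0$ and as $\rho\to1$.*

*(ii) Fix $d$, $\rho$ and a $\theta^*$ with no zero coordinate. For all sufficiently small $\sigma$, each of the $2^d-1$ open orthants not containing $\theta^*$ contains a local minimizer of $F$. It also contains a nonempty open set of initializations from which none of the population algorithms leaves that orthant.*

Wrong signs are in fact the only obstruction.

**Theorem 4.3 (Convergence from compatible signs).** *For every $s$, $\rho$ and $d$, the only stationary point of $F$ in*
$$\mathcal K=\{\theta:\theta_j\theta_j^*\ge0\text{ for all }j\}$$
*is $\theta^*$. Population gradient EM and population coordinatewise EM converge to $\theta^*$ from every point of $\mathcal K$, and in particular from zero.*

We next turn to finite samples. Every iteration uses the same $n$ observations.

**Theorem 4.4 (Upper bound on the estimation error).** *Let $\alpha\in(0,1)$. In each of the two settings below there is a $K$, independent of $d$, with the following property. If $n\ge K(d+\log(1/\alpha))$, then with probability at least $1-\alpha$, for all $t\ge0$,*
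$$\|\theta^{(t)}-\theta^*\|\le C\sqrt{\frac{(\sigma^2+\rho\|\theta^*\|^2)(d+\log(1/\alpha))}{(1-\rho)n}}+\sigma Ke^{-t/K}.\tag{2}$$

*(i) The signal satisfies $s^2\le4(1-\rho)(1-\gamma)$ for some $\gamma\in(0,1]$. The algorithm is EM or gradient EM, and $\|\theta^{(0)}\|\le R_0\sigma$. Here $K$ depends only on $(\rho,\gamma,R_0)$, and (2) holds simultaneously for all such initializations.*

*(ii) The values of $s$ and $\rho$ are arbitrary. The algorithm is gradient EM with $\theta^{(0)}=0$. Here $K=((2+s)/(1-\rho))^C$.*

**Remark 2.** Part (ii) separates two effects of a strong signal. It increases the statistical error, through the term $\rho\|\theta^*\|^2$. It does not limit the missing rate that the algorithm can tolerate.

The first term of (2) is unimprovable in high dimension. The next bound is of the same kind as those of Loh and Wainwright (2012b) and Wang et al. (2019). We include it for a direct comparison.

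**Theorem 4.5 (Lower bound on the estimation error).** *Let $s>0$, and suppose that $(1-\rho)d\ge1$ and $\rho(d-1)\ge8\log(1+\rho s^2)$. Then*
$$\inf_{\widehat\theta}\sup_{\|\theta^*\|\le s\sigma}\mathbb E\|\widehat\theta-\theta^*\|^2\ge c\sigma^2\min\Big\{s^2,\frac{(1+\rho s^2)d}{(1-\rho)n}\Big\}.$$

## 5 Extensions

*Dependent missingness.* Suppose only that $M$ is independent of $(X,\epsilon)$ and that $\mathbb P(j\in M)\le\rho$ for each $j$. Theorems 4.3 and 4.4(ii) remain valid, with $\sigma^2+\|\theta^*\|^2$ replacing $\sigma^2+\rho\|\theta^*\|^2$ in (2). Their proofs use independence across coordinates only to bound the Fisher information. There we can use $v\le\sigma^2+\|\theta^*\|^2$ instead.

*The full M-step above the threshold.* Theorem 4.4(ii) also holds for EM started at the moment estimator $\mathbb E_n[YX_S]/(1-\rho)$. This follows from the local part of the proof; see the end of Section A.4.

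*Estimating the noise level.* If $\sigma^2$ is a free positive parameter, there are no spurious stationary points. Stationarity in $\sigma^2$ gives $\omega=0$ in the notation of Section A.1. The derivation of (A.5) then forces $\delta=0$ and $w=0$, so both parameters are correct. The traps therefore come from fixing the noise level, even at its true value. Xu et al. (2018) found a similar benefit of extra parameters in mixtures.

## 6 Conclusion

For regression with missing covariates, population EM converges globally in all dimensions exactly when $\|\theta^*\|\le2\sigma\sqrt{1-\rho}$. Above this threshold it can be trapped, but only at points with wrong signs, which gradient EM avoids by starting at zero. Two finer questions remain. We have not found the exact value of $s_{\rm trap}(\rho)$ at intermediate $\rho$. Nor have we proved that the full M-step converges from zero above the threshold.

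---

# Supplementary Material

## A Proofs of the Main Theorems

By rescaling, we take $\sigma=1$, except in the proof of Theorem 4.2(ii). Write $\delta=\theta-\theta^*$ and
$$v^*=1+\|\theta_M^*\|^2,\qquad e=\mathbb E[r^2\mid M]=v^*+\|\delta_S\|^2,\qquad w=e-v.$$
Then $F=\frac12\mathbb E[\log v+e/v]$. Expanding $\theta^*=\theta-\delta$ and differentiating give, respectively,
$$w=\|\delta\|^2-2\langle\theta_M,\delta\rangle,\qquad \nabla F=\mathbb E\Big[\frac{\delta_S}{v}-\frac{w\,\theta_M}{v^2}\Big].\tag{A.1}$$
Put $A_j=\mathbb E[1_{j\in S}/v]$ and $B_j=\mathbb E[1_{j\in M}\,w/v^2]$. Since $w\ge-v$ and $1\le v\le1+\|\theta\|^2$,
$$\partial_jF=A_j\delta_j-B_j\theta_j,\qquad A_j\ge\frac q{1+\|\theta\|^2},\qquad A_j-B_j\le1.\tag{A.2}$$

### A.1 Proof of Theorem 4.1

For part (i), suppose $s^2\le4q(1-\gamma)$ with $\gamma\in[0,1]$, and fix $\theta\ne\theta^*$. We prove that $\nabla F(\theta)\neq0$ and that
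$$\|\nabla F(\theta)\|\ge\frac{\gamma q^2}{(1+\|\theta\|^2)\,(\|\theta\|+2s/q+2/\|\delta\|)}.\tag{A.3}$$
Convergence then follows from Lemma B.1.

**Step I. Reweighting the patterns.** Let $\widehat{\mathbb P}$ be the law of $M$ reweighted in proportion to $1/v$. Define
$$\pi_j=\widehat{\mathbb P}(j\in M),\qquad \omega=\widehat{\mathbb E}[w/v],\qquad \omega_j=\widehat{\mathbb E}[w/v\mid j\in M],\qquad \xi=\frac{\nabla F}{\mathbb E[1/v]}.$$
Adding $j$ to $M$ cannot decrease $v$, so independence gives $\pi_j\le\rho$. By (A.1),
$$\xi_j=(1-\pi_j)\delta_j-\pi_j\omega_j\theta_j.\tag{A.4}$$

First pair the gradient with $\delta$. Since $\langle\theta_M,\delta\rangle=(\|\delta\|^2-w)/2$,
$$\langle\xi,\delta\rangle=\sum_j(1-\pi_j)\delta_j^2+\tfrac12\widehat{\mathbb E}[w^2/v]-\tfrac12\|\delta\|^2\omega .\tag{A.5}$$
Therefore
$$\omega\ge2q-2\|\xi\|/\|\delta\|.\tag{A.6}$$

Next pair it with $\theta$. Since $\|\theta_M\|^2=v-1$,
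$$\langle\xi,\theta\rangle=\sum_j(1-\pi_j)\theta_j\delta_j-\widehat{\mathbb E}w+\omega.$$
Substituting $\widehat{\mathbb E}w=\sum_j(\delta_j^2-2\pi_j\theta_j\delta_j)$ yields
$$\omega=\langle\xi,\theta\rangle+\sum_jT_j,\qquad T_j=\delta_j^2-(1+\pi_j)\theta_j\delta_j=-\delta_j(\theta_j^*+\pi_j\theta_j).\tag{A.7}$$

Let $\Upsilon=\|\xi\|(\|\theta\|+2s/q+2/\|\delta\|)$. As $\mathbb E[1/v]\ge1/(1+\|\theta\|^2)$, it suffices to show that $\Upsilon>0$ and $\Upsilon\ge\gamma q^2$. If $\omega\le0$, then (A.6) gives $\Upsilon\ge2q$. So assume $\omega>0$.

Partition the coordinates into three types:

- *wrong:* $\theta_j\ne0$ and $\theta_j\theta_j^*\le0$;
- *long:* $\theta_j^*\ne0$ and $\theta_j/\theta_j^*\ge1$;
- *short:* $\theta_j=\kappa\theta_j^*$ for some $\kappa\in[0,1)$.

**Step II. The case where every short coordinate has $\omega_j\ge0$.** For a long coordinate, $T_j\le0$.

For a short coordinate, $\theta_j\delta_j\le0$, so the two terms in (A.4) do not cancel. Hence $q|\delta_j|\le|\xi_j|$, and $T_j\le2|\theta_j^*||\xi_j|/q$.

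For a wrong coordinate, $T_j=|\delta_j|(|\theta_j^*|-\pi_j|\theta_j|)$. Here $\delta_j$ has the sign of $\theta_j$. Also $\rho s^2\le4\rho q\le1$, so Lemma B.3 gives $\omega_j<\omega$. Thus (A.4) implies
$$q|\delta_j|<\omega\pi_j|\theta_j|+|\xi_j|.$$
If $T_j>0$, the inequality $x(a-x)\le a^2/4$ now gives
$$qT_j<\tfrac14\omega\,\theta_j^{*2}+|\theta_j^*||\xi_j|.\tag{A.8}$$

Summing these bounds in (A.7),
$$\omega\le(1-\gamma)\omega+\|\xi\|(\|\theta\|+2s/q).$$
Together with (A.6), this gives $\Upsilon\ge2\gamma q$.

It remains to exclude $\xi=0$ when $\gamma=0$. If $\xi=0$, then $\sum_jT_j=\omega>0$, and only wrong coordinates can contribute positively. The strict inequality (A.8) gives $\omega<\omega s^2/(4q)\le\omega$, a contradiction.

**Step III. The case where a short coordinate $k$ has $\omega_k<0$.** Let $\pi'_l$ be the probability that $l\in M$ under the law reweighted in proportion to $1_{k\in M}/v^2$. The mean of $w$ under this law has the sign of $\omega_k$, so
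$$\sum_l(\delta_l^2-2\pi'_l\theta_l\delta_l)<0.$$
Consequently,
$$\sum_lT_l\le\sum_l(2\pi'_l-1-\pi_l)\theta_l\delta_l.$$

If $l$ is wrong or long, then $l\neq k$ and $\theta_l\delta_l\ge0$. Since $\theta_k^2\le s^2\le4q$, Lemma B.4 shows that its summand is nonpositive. If $l$ is short, then $-\theta_l^{*2}/4\le\theta_l\delta_l\le0$, so its summand is at most $(1+\rho)\theta_l^{*2}/4$.

Hence $\sum_lT_l\le(1+\rho)q$. By (A.6) and (A.7),
$$\Upsilon\ge2q-(1+\rho)q=q^2.$$
This proves part (i).

**Step IV. Sharpness.** Take $\theta^*=-s\mathbf 1/\sqrt d$ and $\theta=z\mathbf 1/\sqrt d$ with $z\ge0$. Put $m=|M|/d$. Then $v=1+mz^2$ and $w=(z+s)(z+s-2mz)$. By symmetry and (A.1),
$$\nabla F(\theta)=(z+s)H(z)\frac{\mathbf 1}{\sqrt d},\qquad H(z)=\mathbb E\,\frac{1-m-smz+m^2z^2}{(1+mz^2)^2}.\tag{A.9}$$
We have $H(0)=q>0$. As $d\to\infty$, $m\to\rho$ in probability, and bounded convergence gives
$$H\Big(\frac s{2\rho}\Big)\longrightarrow\frac{q-s^2/4}{(1+s^2/(4\rho))^2}.$$
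This limit is negative when $s^2>4q$. So for large $d$, the function $H$ has a positive zero, which gives a spurious stationary point. ∎

### A.2 Proof of Theorem 4.2

**Part (i).** The lower bound follows from Theorem 4.1. By Lemma B.1, a spurious strict local minimizer that is an isolated stationary point is a trap. We construct such points on the ray in (A.9). Since $H$ is a nonzero rational function, its zeros are isolated.

*One dimension.* For $d=1$,
$$H(z)=q+\rho\,\frac{z^2-sz}{(1+z^2)^2}.$$
Let $z_1=\sqrt{q/\rho}$. If $s>z_1(1+\rho^{-2})$, then $H(z_1)<0<H(s)$. The minimum of $F$ over $z\in[z_1,s]$ is then interior, and it is a trap. Hence
$$s_{\rm trap}(\rho)\le\sqrt{q/\rho}\,(1+\rho^{-2}).\tag{A.10}$$

*Small missing rates.* Fix $s>2$, let $\rho\to0$, and take $d=\lceil\rho^{-3/2}\rceil$. Consider $z=u/\rho$ with $u\in[s/2,s]$. Chernoff's bound gives
$$\mathbb P\big(|m/\rho-1|>\rho^{1/8}\big)\le2\exp(-\rho^{-1/4}/3).$$
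Every integrand below is bounded by a power of $1/\rho$, so this event is negligible. Off it, uniformly in $u$,
$$v=(1+o(1))u^2/\rho,\qquad e=(1+o(1))u^2/\rho^2.$$
It follows that $H(u/\rho)=\rho^2u^{-4}(1-su+u^2+o(1))$. This is negative at $u=s/2$ and positive at $u=s$. So $F$ has an interior minimizer $\theta^\circ$ on the segment, and $\theta^\circ$ is stationary by (A.9).

We check the remaining directions. For any vector $g$,
$$g^\top\nabla^2F\,g=\mathbb E\Big[\frac{\|g_S\|^2}v-\frac{w\|g_M\|^2}{v^2}-\frac{4\langle\delta_S,g\rangle\langle\theta_M,g\rangle}{v^2}+\frac{2(2e-v)\langle\theta_M,g\rangle^2}{v^3}\Big].\tag{A.11}$$
Let $g\perp\mathbf 1$ be a unit vector. Given $m$, the means of $\|g_M\|^2$ and $\langle\mathbf 1_M,g\rangle^2$ are $m$ and $m(1-m)d/(d-1)$. We evaluate (A.11) at $\theta^\circ$.

- Stationarity reads $(z+s)\mathbb E[(1-m)/v]=z\,\mathbb E[mw/v^2]$. So the first two terms sum to $-(s/z)\mathbb E[(1-m)/v]=O(\rho^2)$.
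- The third term is nonnegative, because $\langle\mathbf 1_S,g\rangle=-\langle\mathbf 1_M,g\rangle$.
- The fourth term is $(4+o(1))/(du^2)$, which has order $\rho^{3/2}$.

Thus the Hessian is positive definite on $\mathbf 1^\perp$ at $\theta^\circ$, and hence nearby. The gradient along $\mathbf 1^\perp$ vanishes on the ray. So near $\theta^\circ$, each slice orthogonal to the ray has its unique minimum and its only stationary point on the ray. It follows that $\theta^\circ$ is a strict local minimizer and an isolated stationary point.

We conclude that $\limsup_{\rho\to0}s_{\rm trap}(\rho)\le2$. Together with (A.10), this gives the uniform upper bound and both limits.

**Part (ii).** Restore $\sigma$, so that $e=\sigma^2+\|\theta^*_M\|^2+\|\delta_S\|^2$. Define
$$G_\sigma(\theta)=2\sigma^2(F(\theta)-\log\sigma)=\mathbb E\big[\sigma^2\log(v/\sigma^2)+\sigma^2e/v\big].$$
Both terms in the expectation are nonnegative. If $\theta$ has no zero coordinate, only $M=\emptyset$ contributes as $\sigma\to0$, and $G_\sigma(\theta)\to q^d\|\delta\|^2$.

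If $\theta_j=0$, the patterns $\emptyset$ and $\{j\}$ both have $v=\sigma^2$ and $e\ge\|\delta\|^2$. Their total probability is $q^{d-1}$. Hence $G_\sigma(\theta)\ge q^{d-1}\|\delta\|^2$ for every $\sigma$.

Let $O$ be an open orthant at distance $a>0$ from $\theta^*$. Choose $\theta\in O$ with $q\|\delta\|^2<a^2$. For small $\sigma$,
$$G_\sigma(\theta)<q^{d-1}a^2\le\inf_{\partial O}G_\sigma.$$
By Lemma B.1, $F$ is coercive, so its minimum over the closure of $O$ is attained inside $O$. By the segment property in the same lemma, an iteration started in $O\cap\{G_\sigma<q^{d-1}a^2\}$ cannot cross $\partial O$. ∎

### A.3 Proof of Theorem 4.3

Lemma B.5 with $J=\emptyset$ shows that $\theta^*$ is the only stationary point in the closed set $\mathcal K$. By Lemma B.1, it remains to show that both updates preserve $\mathcal K$.

For gradient EM,
$$\theta_j^+=\big(1-\eta(A_j-B_j)\big)\theta_j+\eta A_j\theta_j^*.\tag{A.12}$$
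Both coefficients are nonnegative, by (A.2) and $\eta\le1$.

For coordinatewise EM, (1) gives $\Gamma_{jj}=1+\theta_j^2B_j$, so
$$\Gamma_{jj}\theta_j^+=\big(1-A_j+(1+\theta_j^2)B_j\big)\theta_j+A_j\theta_j^*.$$
When $j\in M$ we have $v\ge1+\theta_j^2$. Since $w\ge-v$, this gives $(1+\theta_j^2)B_j\ge-\mathbb P(j\in M)$. Also $A_j\le\mathbb P(j\in S)$ and $\Gamma_{jj}\ge q$. Both coefficients are again nonnegative. ∎

### A.4 Proof of Theorem 4.4

We work on the event of Lemma B.6, with a radius $R\ge s+1$ and an accuracy $\varepsilon\le1/2$ chosen below. Let $L$ be the constant in that lemma.

**Step I. The local minimizer and its error.** By (A.11), the Fisher information is
$$\mathcal I=\nabla^2F(\theta^*)=\mathbb E\big[I_S/v^*+2\theta_M^*\theta_M^{*\top}/v^{*2}\big]\succeq\mu I,\qquad \mu=\frac q{1+\rho s^2}.\tag{A.13}$$
The inequality is Jensen's, applied conditionally on $j\in S$. Put
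$$r_0=\frac\mu{4L},\qquad c_0=\frac{qr_0^2}{4(1+R^2)},$$
and require $\varepsilon\le\min\{\mu/4,c_0/2\}$. On the ball $\mathcal B=\{\|\delta\|\le r_0\}$, we then have $\nabla^2F_n\succeq\mathcal I/2$.

Since $\log v+v^*/v\ge\log v^*+1$,
$$F(\theta)-F(\theta^*)\ge\frac{q\|\delta\|^2}{2(1+R^2)}\qquad(\|\theta\|\le R).$$
Therefore
$$F_n(\theta)\ge F_n(\theta^*)+c_0\qquad\text{if }\|\theta\|\le R\text{ and }\|\delta\|\ge r_0.\tag{A.14}$$
So the minimizer $\widehat\theta$ of $F_n$ over $\|\theta\|\le R$ lies in the interior of $\mathcal B$. Strong convexity gives
$$\|\mathcal I^{1/2}(\widehat\theta-\theta^*)\|\le2\|\mathcal I^{-1/2}\nabla F_n(\theta^*)\|.$$

For a unit vector $g$, the quantity $g^\top\mathcal I^{-1/2}\nabla F_n(\theta^*)$ is an average of independent centered variables $V$ of variance one. By Lemma B.6, their sub-exponential norm is at most $L_1=L/\sqrt\mu$. For $k\ge3$, Cauchy–Schwarz gives
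$$\mathbb E|V|^k\le(\mathbb EV^{2k-2})^{1/2}\le\tfrac12k!\,(CL_1^2)^{k-2}.$$
Apply Bernstein's inequality (B.2) on a $1/2$-net of the sphere. If $n\ge CL_1^4(d+\log(1/\alpha))$, then with probability at least $1-\alpha/2$,
$$\|\widehat\theta-\theta^*\|\le C\sqrt{\frac{d+\log(1/\alpha)}{\mu n}}.$$
This is the first term of (2).

**Step II. Local convergence.** Suppose that at some time $t_1$,
$$\theta^{(t_1)}\in\mathcal B,\qquad\|\nabla F_n(\theta^{(t_1)})\|^2<\mu c_0.\tag{A.15}$$
On $\mathcal B$, strong convexity gives
$$\tfrac\mu4\|\theta-\widehat\theta\|^2\le F_n(\theta)-F_n(\widehat\theta)\le\|\nabla F_n(\theta)\|^2/\mu .$$
Hence $F_n(\theta^{(t_1)})<F_n(\theta^*)+c_0$. By (A.14) and the segment property of Lemma B.1, all later iterates stay in $\mathcal B$. By the decrease bound in that lemma, each step multiplies $F_n-F_n(\widehat\theta)$ by at most $1-\mu/(2L)$.

It therefore suffices to reach (A.15) in a bounded number of steps without leaving the ball of radius $R$. Fix $\varepsilon_1>0$ with $\varepsilon_1^2<\mu c_0$, and require $\varepsilon\le\varepsilon_1$. Let $\overline F$ be an upper bound on $F(\theta^{(0)})+1$, and set $T=\lceil2L\overline F/\varepsilon_1^2\rceil$. Since $F_n\ge0$, Lemma B.1 shows that if the iterates stay in the ball up to time $T$, then
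$$\|\nabla F_n(\theta^{(t_1)})\|\le\varepsilon_1\quad\text{and}\quad\|\nabla F(\theta^{(t_1)})\|\le2\varepsilon_1\quad\text{for some }t_1\le T.\tag{A.16}$$

**Step III. Arbitrary initialization below the threshold.** In setting (i), $s\le2$. On $\|\theta\|\le R_0$, the function $F$ is bounded in terms of $R_0$ alone. By (B.1), we can choose $R=R(\rho,R_0)>R_0+3$ so that $F$ on the sphere of radius $R$ exceeds this bound by $2$. The segment property then keeps all iterates inside that sphere.

Choose $\varepsilon_1$ so that also
$$2\varepsilon_1<\frac{\gamma q^2}{(1+R^2)(R+4/q+2/r_0)}.$$
By (A.3), the iterate in (A.16) lies in $\mathcal B$. Thus (A.15) holds, which proves (i).

**Step IV. Initialization at zero.** In setting (ii), put $R_1=2(1+s^2)$ and $R=3R_1$. Let $K_1$ be the constant of Lemma B.5, and let $A_0=q/(1+R^2)$. Choose $\varepsilon_1$ so that also $3K_1\varepsilon_1\le r_0^2$ and $\varepsilon_1\le1/2$. Then choose $\varepsilon$ so that also
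$$\sqrt T\,\varepsilon\le A_0\varepsilon_1,\qquad \varepsilon R\le(1+R^2)^{-2}.$$
Let $J_t=\{j:\theta_j^{(t)}\theta_j^*<0\}$. We show by induction that, for $t\le T$,
$$\|\theta^{(t)}\|\le R,\qquad\|\theta^*_{J_t}\|\le\varepsilon_1.\tag{A.17}$$
This is clear at $t=0$. Assume it holds at all times before $t$.

The sample update at time $k$ is (A.12) minus $\eta\zeta^{(k)}$, where $\zeta^{(k)}=(\nabla F_n-\nabla F)(\theta^{(k)})$. Coordinate $j$ can therefore acquire a wrong sign at that step only if $A_0|\theta_j^*|\le|\zeta_j^{(k)}|$. Every $j\in J_t$ has had such a step, so
$$A_0^2\|\theta^*_{J_t}\|^2\le\sum_{k<t}\|\zeta^{(k)}\|^2\le T\varepsilon^2\le A_0^2\varepsilon_1^2.$$

For the norm bound, Lemma B.1 and $\eta\le1$ give
$$\sum_k\|\theta^{(k+1)}-\theta^{(k)}\|^2\le2F_n(0)\le R_1^2.$$
At any time $k<t$ with $\|\theta^{(k)}\|\ge R_1$, Lemma B.5(ii) gives $\langle\nabla F_n(\theta^{(k)}),\theta^{(k)}\rangle\ge0$. The squared norm then grows by at most the squared step length. Counting from the last time before $t$ at which the norm was at most $R_1$, we obtain
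$$\|\theta^{(t)}\|^2\le(2R_1)^2+R_1^2\le R^2.$$
This proves (A.17).

At the time $t_1$ of (A.16), Lemma B.5(i) gives $\|\delta\|^2\le3K_1\varepsilon_1\le r_0^2$. So (A.15) holds. Each constant chosen above, and its reciprocal, is at most a fixed power of $(2+s)/q$. This proves (ii).

Finally, the moment estimator of Section 5 equals $-\nabla F_n(0)/q$, while $-\nabla F(0)/q=\theta^*$. It is thus within $\varepsilon/q$ of $\theta^*$, and its sample gradient has norm at most $\varepsilon+L\varepsilon/q$. After shrinking $\varepsilon$ by a polynomial factor, it satisfies (A.15) at time zero. ∎

### A.5 Proof of Theorem 4.5

Give the coordinates of $\theta^*$ independent squared-cosine priors on $[s/(2\sqrt d),s/\sqrt d]$. Each prior has Fisher information $16\pi^2d/s^2$.

On the support, $v^*\ge1+\rho s^2/16$ whenever $|M|\ge\rho(d-1)/2$. Given $j\in S$, this event fails with probability at most $e^{-\rho(d-1)/8}\le1/(1+\rho s^2)$. Hence
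$$\mathbb E[1/v^*]\le\mathbb E[1/v^*\mid j\in S]\le\frac{17}{1+\rho s^2}.$$
By (A.13), $\operatorname{tr}\mathcal I\le17(qd+2)/(1+\rho s^2)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for coordinate $j$ below by $(n\,\mathbb E\mathcal I_{jj}+16\pi^2d/s^2)^{-1}$. Summing and using convexity, the total risk is at least
$$\frac{d^2}{17n(qd+2)/(1+\rho s^2)+16\pi^2d^2/s^2}.$$
The claim follows since $qd\ge1$. ∎

## B Technical Lemmas

Throughout, $\sigma=1$. The first lemma collects the classical monotonicity properties of EM (Dempster et al., 1977; Wu, 1983) in the form we need.

**Lemma B.1.** *For each algorithm, $F_n\le F_n(\theta)$ on the whole segment from $\theta$ to $\theta^+$. For EM and gradient EM,*
$$F_n(\theta^+)\le F_n(\theta)-\tfrac\eta2\|\nabla F_n(\theta)\|^2,\qquad\eta=1/\max\{1,\|\Gamma_n(\theta)\|\}.$$
*The same statements hold for the population versions. In addition,*
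$$2F(\theta)\ge1+q\log(1+\|\delta\|^2).\tag{B.1}$$
*Population iterates are bounded, and all their limit points are stationary. A strict local minimizer that is an isolated stationary point attracts a neighborhood.*

*Proof.* Jensen's inequality for the conditional law of the missing entries gives the usual EM majorization
$$F_n(\theta+h)\le F_n(\theta)+\langle\nabla F_n(\theta),h\rangle+\tfrac12h^\top\Gamma_n(\theta)h .$$
The right side is convex in $h$, and each update lowers it. This gives the segment property. Substituting $h=-\eta\nabla F_n$ gives the decrease bound, and EM lowers the majorizer at least as much. A population coordinate step lowers $F$ by at least $(\partial_jF)^2/(2\Gamma_{jj})$.

For (B.1), use $\log v+e/v\ge1+\log e$ and $e\ge1+\|\delta_S\|^2$. Then apply $\log(1+xa)\ge x\log(1+a)$ with $x=\|\delta_S\|^2/\|\delta\|^2$ and $a=\|\delta\|^2$.

The population iterates thus stay in a compact set. There $\Gamma$ is bounded and $\Gamma_{jj}\ge q$. The decreases are summable, so $\nabla F(\theta^{(t)})\to0$. For the coordinatewise version, this uses that the steps tend to zero, that $\nabla F$ is uniformly continuous on the compact set, and that each coordinate is visited every $d$ steps.

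For the last claim, take a small closed ball around the minimizer with no other stationary point and with strictly larger $F$ on its boundary. The segment property confines nearby starts to this ball. ∎

**Lemma B.2.** *Let $V\ge1$ be a random variable and let $\psi_p(x)=\mathbb E(V+x)^{-p}$ for $x\ge0$. Then $\psi_2^2\le\psi_1\psi_3$, and $\psi_2/\psi_1$ is nonincreasing.*

*Proof.* The first claim is Cauchy–Schwarz. The derivative of the ratio is $(\psi_2^2-2\psi_1\psi_3)/\psi_1^2\le0$. ∎

The next two lemmas use the notation of Section A.1. They control the dependence between coordinates that the reweighting creates.

**Lemma B.3.** *If $\rho s^2\le1$, $\theta_j\ne0$ and $\theta_j\theta_j^*\le0$, then $\omega_j<\omega$.*

*Proof.* Let $v_0,e_0$ be the values of $v,e$ at the pattern $M\setminus\{j\}$. For $0\le x\le\theta_j^2$, put
$$v_x=v_0+x,\qquad e_x=e_0-x,\qquad \psi_p=\mathbb Ev_x^{-p},\qquad\varphi(x)=\mathbb E[e_x/v_x^2]/\psi_1 .$$
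Adding $j$ to the missing set raises $v$ by $\theta_j^2$. It lowers $e$ by $\delta_j^2-\theta_j^{*2}\ge\theta_j^2$. By independence,
$$1+\omega_j\le\varphi(\theta_j^2),\qquad1+\widehat{\mathbb E}[w/v\mid j\in S]=\varphi(0).$$
The number $\omega$ is a strict convex combination of these two conditional means. So it suffices to prove $\varphi'<0$. We have
$$\psi_1^2\varphi'=\psi_2\,\mathbb E[e_x/v_x^2]-\psi_1\psi_2-2\psi_1\mathbb E[e_x/v_x^3].$$
Split $e_x=e^\uparrow+e^\downarrow$, where
$$e^\uparrow=\sum_{l\ne j}\theta_l^{*2}1_{l\in M},\qquad e^\downarrow=(1+\delta_j^2-x)+\sum_{l\ne j}\delta_l^21_{l\in S}.$$
All the coefficients are nonnegative.

Since $\mathbb E[1_{l\in M}/v_x^2]\le\rho\psi_2$ and $\psi_2\le\psi_1$,
$$\psi_2\,\mathbb E[e^\uparrow/v_x^2]\le\rho s^2\psi_2^2\le\psi_1\psi_2.$$

Next let $\widetilde\psi_p=\mathbb E[v_x^{-p}\mid l\in S]$. Conditioning instead on $l\in M$ shifts $v_x$ by $\theta_l^2$. The ratio $\psi_2/\psi_1$ is a weighted average of the two conditional ratios. So Lemma B.2 gives
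$$\psi_2/\psi_1\le\widetilde\psi_2/\widetilde\psi_1\le\widetilde\psi_3/\widetilde\psi_2.$$
Apply this to each indicator in $e^\downarrow$, and apply $\psi_2^2\le\psi_1\psi_3$ to its constant term. We obtain
$$\psi_2\,\mathbb E[e^\downarrow/v_x^2]\le\psi_1\mathbb E[e^\downarrow/v_x^3].$$
Altogether, $\psi_1^2\varphi'\le-\psi_1\mathbb E[e_x/v_x^3]<0$. ∎

**Lemma B.4.** *Suppose $\theta_k^2\le4q$. Let $\pi'_l$ be the probability of $l\in M$ after reweighting by $1_{k\in M}/v^2$. Then $2\pi'_l\le1+\pi_l$ for every $l\ne k$.*

*Proof.* Use Lemma B.2 with $V=1+\|\theta_{M\setminus\{k,l\}}\|^2$. Put $\lambda=\theta_k^2$, $x=\theta_l^2$ and
$$U=\frac q\rho\cdot\frac{\psi_1(\lambda)}{\psi_1(\lambda+x)}\ge q\ge\frac\lambda4.$$
That lemma gives
$$\frac{1-\pi'_l}{\pi'_l}=\frac q\rho\cdot\frac{\psi_2(\lambda)}{\psi_2(\lambda+x)}\ge U.$$
Since $\psi_1$ is decreasing and $\psi_1(0)\le(1+\lambda)\psi_1(\lambda)$,
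$$\frac{1-\pi_l}{\pi_l}=\frac q\rho\cdot\frac{q\psi_1(0)+\rho\psi_1(\lambda)}{q\psi_1(x)+\rho\psi_1(\lambda+x)}\le(1+\lambda)U.$$
It therefore suffices to show that
$$\frac{1-U}{1+U}\le\frac1{1+(1+\lambda)U}.$$
This is equivalent to $\lambda-1\le(1+\lambda)U$. That holds because $U\ge\lambda/4$ and $\lambda^2-3\lambda+4>0$. ∎

The following lemma describes the landscape when the coordinates with wrong signs carry little signal.

**Lemma B.5.** *Let $\|\theta\|\le R$ and $J=\{j:\theta_j\theta_j^*<0\}$.*

*(i) With $K_1=((2+s+R)/q)^C$,*
$$\|\delta\|^2\le K_1\big(\|\nabla F(\theta)\|+\|\theta_J^*\|\big).$$

*(ii) If $\|\theta_J^*\|\le1/2$ and $\|\theta\|\ge2(1+s^2)$, then $\langle\nabla F(\theta),\theta\rangle\ge(1+R^2)^{-2}$.*

*Proof.* (i) Put $\tau=q/(2(1+R^2))$ and
$$D=\{j:\theta_j^*\ne0,\ \theta_j/\theta_j^*<\tau\}.$$
For $j\in D\setminus J$, write $\theta_j=\kappa\theta_j^*$ with $0\le\kappa<\tau$. By (A.2),
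$$-\partial_jF/\theta_j^*=A_j-\kappa(A_j-B_j)\ge\tau.$$
Hence $\|\theta_D^*\|\le\|\theta_J^*\|+\|\nabla F\|/\tau$.

Define $h_j=\theta_j-\theta_j^{*2}/\theta_j$ if $j\notin D$ and $\theta_j^*\ne0$. Otherwise put $h_j=\theta_j$. Then $\|h\|\le R+s/\tau$. Off $D$ we have $h_j\delta_j\ge\delta_j^2$, and on $D$ we have $h_j\delta_j=\delta_j^2+\delta_j\theta_j^*$.

For a fixed pattern, let
$$y=\|\delta_S\|^2,\qquad g=v-v^*,\qquad \beta=\|\theta^*_{M\cap D}\|^2.$$
Then $-w=g-y$ and $\langle\theta_M,h\rangle=g+\beta$. Since $v^*-\beta\ge1$,
$$\begin{aligned}
v\langle\delta_S,h\rangle-w\langle\theta_M,h\rangle
&\ge vy-v\|\delta\|\|\theta_D^*\|+(g-y)(g+\beta)\\
&=y(v^*-\beta)+g(g+\beta)-v\|\delta\|\|\theta_D^*\|\\
&\ge y-\beta^2/4-v\|\delta\|\|\theta_D^*\|.
\end{aligned}$$
Divide by $v^2$ and take expectations. By (A.1),
$$(R+s/\tau)\|\nabla F\|\ge\frac{q\|\delta\|^2}{(1+R^2)^2}-(R+s+s^3/4)\|\theta_D^*\|.$$
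The bound on $\|\theta_D^*\|$ completes the proof of (i).

(ii) For a fixed pattern, put $a=\|\theta_M\|^2$, $a'=\|\theta_S\|^2$ and $b=\langle\theta_S,\theta^*\rangle$. Then $w=a'-2b+s^2-a$. By (A.1), $\langle\nabla F,\theta\rangle=\mathbb E[N/v^2]$, where
$$N=a'-b+ab+a^2-as^2.$$
We have $b\le a'/4+s^2$ and $ab\ge-a\sqrt{a'}/2\ge-(a'+a^2)/4$. Therefore
$$N\ge\tfrac12\|\theta\|^2+\tfrac34a^2-a(s^2+\tfrac12)-s^2\ge\tfrac12\|\theta\|^2-(1+s^2)^2\ge1.\qquad∎$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose that $V$ is centered and $\mathbb E|V|^k\le\frac12k!\,\nu b^{k-2}$ for all integers $k\ge2$. Then, for $x>0$,
$$\mathbb P\Big(|\mathbb E_nV|>\sqrt{2\nu x/n}+bx/n\Big)\le2e^{-x}.\tag{B.2}$$

**Lemma B.6.** *Let $R\ge s+1$ and $\varepsilon,\alpha\in(0,1)$. There is $L=(2+R)^C$ such that the following statements hold on the ball $\|\theta\|\le R$.*

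*The Hessian of $F$ is $L$-Lipschitz. The derivative of a single observation's loss in any unit direction has sub-exponential norm at most $L$.*

*If $n\ge(L/\varepsilon)^C(d+\log(1/\alpha))$, then with probability at least $1-\alpha/2$, simultaneously on the ball,*
$$\|\Gamma_n\|\le L,\qquad\max_{k=0,1,2}\|\nabla^kF_n-\nabla^kF\|\le\varepsilon.$$

*Proof.* Given $M$, the vector $W=(X_S,Y)$ is centered Gaussian, with covariance norm at most $2+s^2$. Apply (B.2) on a $1/4$-net of the sphere. This gives $\|\mathbb E_nWW^\top\|\le C(2+R)^2$ with probability at least $1-\alpha/4$.

Along any unit direction $g$, we have $|v'|\le2\sqrt v$, $|v''|\le2$ and $v'''=0$. So the first three derivatives of $\log v$ and $1/v$ are bounded by absolute constants. The loss and its first three derivatives along $g$ are consequently bounded in absolute value by
$$C\big(1+R^2+r^2+\langle g,X_S\rangle^2\big).$$
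Likewise, (1) gives $g^\top\Gamma_ng\le\mathbb E_n[1+r^2+2\langle g,X_S\rangle^2]$.

Both $r$ and $\langle g,X_S\rangle$ are linear forms in $W$, with coefficient norms at most $1+R$. This proves the sub-exponential bounds and the bound on $\Gamma_n$. By polarization, it also bounds the first three derivatives of $F$ by $L$ in operator norm. The same holds for $F_n$ on the event above.

Now take an $\varepsilon/(4L)$-net of the parameter ball and a $1/4$-net of the unit sphere. The number of pairs is at most $(CRL/\varepsilon)^d$. By (B.2) and a union bound, all directional errors of orders $0$, $1$ and $2$ on these nets are at most $\varepsilon/4$, except with probability $\alpha/4$. Passing to all directions costs a factor of two. Passing to all parameters adds at most $\varepsilon/2$. ∎
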